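# Critical Look-Ahead Horizons for Minimally Invasive Navigation in Environments with Arbitrary Convex Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid feedback can steer a planar robot to a target among arbitrary separated convex obstacles while overriding the nominal law $u=-\gamma x$ only when that law approaches a nearby obstacle. We show that no other stabilizing linear law in the plane has this property, and we quantify the failure. For a single integrator, we permit an override whenever the nominal trajectory would approach a nearby obstacle within time $T$. We then ask how large $T$ must be for the target to be reachable in every such environment. For a stabilizing planar law $u=Ax$, this critical horizon is zero if $A=-\gamma I$, equals $\pi/\omega$ if $A$ has eigenvalues $-\sigma\pm i\omega$ with $\omega>0$, and is infinite otherwise. The lower bounds use two obstacles and apply to controllers with unlimited memory and a complete map. The value $\pi/\omega$ is attained by an explicit hybrid controller. In dimension three or more, we prove non-constructively that a finite horizon suffices for every Hurwitz matrix $A$.

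## I. Introduction

Many navigation schemes combine a nominal law, which stabilizes the target in empty space, with a mechanism that overrides it near obstacles. Artificial potential fields [1] are an early example, and they can create undesired local minima. Navigation functions [2] and separating hyperplanes [3] give almost global convergence under conditions on the obstacle shapes. Hybrid feedback gives global convergence among sufficiently separated ellipsoids [4].

Sawant, Berkane, Polushin and Tayebi [5] removed the restrictions on shape and arrangement in the plane. With flows given priority over jumps, their controller reaches the target among arbitrary separated convex obstacles. It is also minimally invasive in a strong sense: it overrides the nominal law only near an obstacle, and only while that law fails to increase the distance to the obstacle. Later designs for non-convex obstacles [6] and higher dimensions [7] store a hit point, as bug algorithms do [8]. The nominal law in [4]–[7] is always $u=-\gamma x$.

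Other nominal laws arise as soon as the axes have different gains or the actuators are misaligned. General linear systems are treated in [9] for the avoidance of isolated points. Control barrier function filters [10] accept general nominal laws, but they can create stable equilibria [11], limit cycles and unbounded trajectories [12]. Their behavior for linear systems is analyzed further in [13], [14]. Apart from obstructions caused by underactuation, these negative results concern a particular filter. They leave open whether memory, a map, or prediction of the nominal trajectory as in [15] can restore convergence.

This paper determines how far the guarantee of [5] extends to other nominal laws. We restrict only *where* a controller may override the nominal law, through a look-ahead horizon $T$. The controller of [5] has $T=0$. The main contributions are as follows.

1. *Traps for all controllers:* We construct environments with two convex obstacles in which every controller with horizon $T$ fails. In the plane, such a trap exists with $T=0$ for every analytic nominal law that is not exactly radial.
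2. *Exact horizon in the plane:* For linear nominal laws, the critical horizon is $0$, $\pi/\omega$ or $\infty$. In particular, no finite horizon suffices for two unequal axis gains. For odd nonlinear laws that rotate about the target, the critical horizon is the longest time taken by a half-turn.
3. *Matching controller:* A hybrid controller attains the half-turn bound using the robot's position, boundary following and a collision test on the predicted arc.
4. *Higher dimensions:* For $n\ge3$, every stabilizing linear law has a finite critical horizon. When its eigenvalues are real, this horizon is zero exactly when some eigenvalue has two independent eigenvectors. The upper bounds here assert that suitable trajectories exist and do not provide a sensor-based controller.

Section II collects preliminaries and Section III formulates the problem. The traps are constructed in Section IV and the controllers in Section V. Section VI determines the critical horizon, Section VII gives examples, and Section VIII concludes. The longer proofs are in the Appendix.

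## II. Notations and Preliminaries

### A. Notations

The interior, closure and boundary of a set $\mathcal S$ are $\mathcal S^\circ$, $\bar{\mathcal S}$ and $\partial\mathcal S$. The Euclidean distance from $x$ to $\mathcal S$ is $d(x,\mathcal S)$, and $\mathcal D_r(\mathcal S)=\{x: d(x,\mathcal S)\le r\}$. A *convex body* is a compact convex set with non-empty interior. All paths are rectifiable.

### B. Projection on a convex set

For a non-empty compact convex set $\mathcal S$, the point of $\mathcal S$ nearest to $x$ is denoted by $\Pi(x,\mathcal S)$. It depends continuously on $x$. Outside $\mathcal S$, the function $d(\cdot,\mathcal S)$ is continuously differentiable, and its gradient is the unit vector along $x-\Pi(x,\mathcal S)$.

### C. Linear systems

A matrix $A$ is *cyclic* if each of its complex eigenspaces is one-dimensional. Equivalently, $(h^\top,A)$ is observable for some vector $h$.

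Let $\chi$ be a polynomial of degree $n$ with real roots. A non-zero solution of $\chi(d/dt)y=0$ has at most $n-1$ real zeros, counted with multiplicity [16, Part V].

## III. Problem Formulation

The center of the robot obeys $\dot x=u$ in $\mathbb R^n$, $n\ge2$, and the target is the origin. An *environment* consists of finitely many non-empty compact convex obstacles $\mathcal O_i$, a safety radius $r_a>0$ and an intervention range $\ell>r_a$. The following assumptions hold throughout.

**Assumption 1.** The bodies $\mathcal K_i=\mathcal D_{r_a}(\mathcal O_i)$ are pairwise disjoint and do not contain the origin.

**Assumption 2.** The nominal law $f$ is globally Lipschitz, and the origin is globally asymptotically stable for $\dot x=f(x)$.

The free space is $\mathcal W=\mathbb R^n\setminus\bigcup_i\mathcal K_i^\circ$, and $\varphi_t$ denotes the nominal flow. The nominal law approaches a nearby obstacle on the compact set

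$$
\mathcal R=\bigcup_i\big\{y:\ r_a\le d(y,\mathcal O_i)\le\ell,\ \ (y-\Pi(y,\mathcal O_i))^\top f(y)\le0\big\}.
$$

For a horizon $T\ge0$, overrides are permitted on the closed set

$$
\mathcal A_T=\{x:\ \varphi_t(x)\in\mathcal R\text{ for some }t\in[0,T]\}.
$$

**Definition 1.** A locally Lipschitz trajectory $x:[0,\infty)\to\mathcal W$ is *$T$-admissible* if $\dot x=f(x)$ for almost every $t$ with $x(t)\notin\mathcal A_T$. A point of $\mathcal W$ is *$T$-trapped* if no $T$-admissible trajectory from it converges to the origin. The *critical horizon* is

$$
T^*(f)=\inf\{T\ge0:\ \text{no environment has a $T$-trapped point}\},
$$

with $\inf\emptyset=\infty$. We write $T^*(A)$ when $f(x)=Ax$.

The input is unrestricted inside $\mathcal A_T$. A trapped point therefore defeats every safe controller with horizon $T$, whatever its memory or information. Increasing $T$ can only shrink the trapped set.

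**Remark 1.** The avoidance flow sets of [5] lie in $\mathcal R$ for $f(x)=-\gamma x$ and $\ell=r_a+\epsilon_d$, where $\epsilon_d$ is the layer width used there. That controller therefore has horizon zero. The same holds for any filter that acts only when the nominal velocity points into the boundary of the safe set.

Given $T$, call $x\in\mathcal W$ *clear* if $\varphi_t(x)\in\mathcal W$ for all $t\in[0,T]$. The clear points form a closed set containing a neighborhood of the origin.

**Lemma 1.** *Every point of $\mathcal W$ that is not clear belongs to $\mathcal A_T$. If a path in $\mathcal W$ starts at a trapped point, then its points are trapped up to and including its first clear point $y$, and $\varphi_T(y)$ is trapped. If the path has no clear point, all its points are trapped.*

*Proof.* Suppose a nominal arc from $\mathcal W$ reaches $\mathcal K_i^\circ$. At its last preceding point on $\partial\mathcal K_i$, the derivative of $d(\cdot,\mathcal O_i)$ is non-positive, so that point is in $\mathcal R$. Hence the robot may follow any path in $\mathcal W$ up to its first clear point, and may then follow $f$ for time $T$. Every point admissibly reached from a trapped point is trapped. ∎

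## IV. Trapping Environments

The trap is a narrow corridor that contains the target and lies across the nominal flow. At each end, the upstream wall overhangs the downstream wall. To enter, the robot would have to turn around the end of the shorter wall. There the nominal law carries it away from both walls, so no override is permitted.

### A. Geometric construction

Let $h$ be a unit vector and $\mathcal H=\{x:h^\top x=0\}$. Let $\mathcal E$ be a solid ellipsoid with $0\in\mathcal E^\circ$ and outward unit normal $N(p)$ at $p\in\partial\mathcal E$. For small $\eta>0$, define

$$
\mathcal C=\{x\in\mathcal E:|h^\top x|\le2\eta\},\qquad
\mathcal F_\pm=\{x\in\mathcal E:h^\top x=\pm2\eta\},
$$

$$
\mathcal O_\pm=\mathcal D_\eta(\mathcal F_\pm),\qquad \Omega=\mathcal D_\eta(\mathcal C)^\circ. \tag{1}
$$

The obstacles $\mathcal O_\pm$ are convex, are at least $2\eta$ apart, and are at least $\eta$ from the origin. The set $\Omega$ is a bounded neighborhood of the origin.

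### B. Trapping property

**Theorem 1.** *Suppose that every $p\in\partial\mathcal E\cap\mathcal H$ satisfies*

- *a) $N(p)^\top f(p)>0$,*
- *b) $\varphi_t(p)\notin\mathcal E\cap\mathcal H$ for $0<t\le T$.*

*Then there exist $\eta>\ell_0>0$ with the following property. For the obstacles (1) and any $0<r_a<\ell\le\ell_0$, no $T$-admissible trajectory starting outside $\Omega$ enters $\Omega$.*

*Proof.* See Appendix A.

**Remark 2.** Every free point outside $\Omega$ is trapped, so almost global convergence fails too. For linear $f$, the environment can be rescaled. The trap then exists for any prescribed $r_a$ and $\ell$, with a corridor as wide as desired.

## V. Hybrid Control with Look-Ahead

In this section $n=2$, and $\theta\in\mathbb R$ is the polar angle of $x$, tracked continuously. The convergence arguments use only that the $\mathcal K_i$ are disjoint convex bodies not containing the origin. Each of them subtends an angle of at most some $\alpha<\pi$ at the origin.

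### A. Radial nominal laws

Call $f$ *radial* if $f(x)$ is a negative multiple of $x$ for all $x\ne0$. The next statement is essentially the result of [5]. We include a short version of its argument because we also apply it to planar sections of obstacles.

**Proposition 1.** *If $f$ is radial, no environment has a $0$-trapped point.*

*Proof.* See Appendix B.

### B. Spiral nominal laws

Call $f$ *spiral* if $\det[x\ \ f(x)]\ne0$ for all $x\neq0$. After a reflection, $\theta$ increases along nominal trajectories. The *half-turn time* $T_\pi\in(0,\infty]$ is the supremum, over $x\ne0$, of the time that $\varphi_t(x)$ needs to advance $\theta$ by $\pi$.

Suppose $T_\pi<\infty$. Each nominal orbit is then a polar graph over all $\theta\in\mathbb R$. Let $c(x,\theta)$ be the radius at which the graph through $(x,\theta)$ has angle zero. This label is continuous, constant along nominal motion, and increasing in $\|x\|$ for fixed $\theta$.

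The controller alternates between a *nominal* mode and an *obstacle-avoidance* mode. The avoidance route is that of Bug2 [8] along the current ray. It turns back at a bounding curve, an idea used in geometric routing [17]. Here the bounding curve is a nominal orbit.

**Algorithm 1** (for $x(0)\ne0$).

1. **Initialize** $\theta\in[0,2\pi)$ and $j=0$. Maintain the largest value $c_{\max}$ of $c$ attained so far.
2. **Avoid.** Execute the following motion at unit speed. Go to step 3 at the first instant, possibly the initial one, at which $x$ is clear.
   - a) Move towards the origin along the current ray.
   - b) If the ray is about to enter $\mathcal K_i^\circ$ at a point $q$, set $j\leftarrow j+1$ and $\bar c\leftarrow c_{\max}$, and follow $\partial\mathcal K_i$ clockwise. If $c$ reaches $\bar c+2^{-j}$, turn back and continue counter-clockwise regardless of $c$. Resume a) at the other intersection $q'$ of the ray with $\partial\mathcal K_i$.
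3. **Apply** $u=f(x)$ for time $T$, then go to step 2.

**Theorem 2.** *Let $f$ be spiral and $T_\pi\le T<\infty$. In every environment and from every point of $\mathcal W\setminus\{0\}$, Algorithm 1 produces a trajectory that*

- *i) is $T$-admissible and switches finitely often on bounded time intervals,*
- *ii) converges to the origin,*
- *iii) coincides with the nominal trajectory if it starts sufficiently near the origin.*

*Proof.* See Appendix C.

**Remark 3.** The memory must be initialized as in step 1. Unlike the input in [5], the input of Algorithm 1 is discontinuous.

## VI. Analysis of the Critical Horizon

### A. Planar environments

In the plane, the bounds of the two preceding sections meet.

**Theorem 3.** *Let $n=2$.*

*i) For a Hurwitz matrix $A$,*

$$
T^*(A)=\begin{cases}
0,& A=-\gamma I,\\
\pi/\omega,& A\text{ has eigenvalues }-\sigma\pm i\omega,\ \omega>0,\\
\infty,&\text{otherwise.}
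\end{cases}
$$

*The finite values are attained. Every smaller horizon fails in an environment with two obstacles.*

*ii) If $f$ is spiral and $f(-x)=-f(x)$, then $T^*(f)=T_\pi$.*

*iii) If $f$ is real analytic, then $T^*(f)=0$ if and only if $f$ is radial.*

*Proof.* See Appendix D.

### B. Higher-dimensional environments

The first lemma transfers the planar upper bounds to higher dimensions.

**Lemma 2.** *Let $f(x)=Ax$, let $\mathcal P$ be a two-dimensional invariant subspace, and let $T>0$. An environment that has a $T$-trapped point has one in $\mathcal P$.*

*Proof.* See Appendix E.

For distinct real eigenvalues, every invariant plane has an infinite critical horizon, so Lemma 2 gives no bound. The horizon is nevertheless finite.

**Lemma 3.** *Let $n\ge3$ and let $A$ be Hurwitz with real eigenvalues. Then $T^*(A)$ is bounded by a finite constant depending only on the characteristic polynomial of $A$.*

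*Proof.* See Appendix F.

The proof shows that a trap for a long horizon must contain a large, nearly flat obstacle. For $n\ge3$, some route around this obstacle has the property that nominal trajectories from its distant points pierce the obstacle again within a bounded time. Overrides are therefore permitted along that route.

**Theorem 4.** *Let $n\ge3$ and let $A$ be Hurwitz. Then:*

- *i) $T^*(A)<\infty$. If $A$ has an eigenvalue with imaginary part $\omega>0$, then $T^*(A)\le\pi/\omega$.*
- *ii) If $A$ is cyclic, then $T^*(A)>0$.*
- *iii) If a real eigenvalue of $A$ has two independent eigenvectors, then every positive horizon suffices, so $T^*(A)=0$.*

*When all eigenvalues are real, exactly one of ii) and iii) applies.*

*Proof.* See Appendix G.

## VII. Illustrative Examples

Let $A=\operatorname{diag}(-1,-2)$ and $p=(1,1)^\top$. The trajectory $(e^{-t},e^{-2t})^\top$ leaves the diagonal and never returns to it. The vector $N=(3,-2)^\top$ satisfies $N^\top p=N^\top Ap=1$. Take an ellipse through $\pm p$ with outward normals $\pm N$. For every finite $T$, a sufficiently narrow diagonal corridor cut from this ellipse as in (1) is a trap.

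A third axis changes the answer. The critical horizon is positive and finite for $\operatorname{diag}(-1,-2,-3)$, and it is zero for $\operatorname{diag}(-1,-2,-2)$.

Finally, rotate the planar law $-\gamma x$ by a constant angle $\beta\in(0,\pi/2)$. Then $T^*=\pi/(\gamma\sin\beta)$, which diverges as $\beta\to0$, although $T^*=0$ at $\beta=0$. This is a worst-case statement, and the trapping corridor depends on $\beta$ and $T$.

## VIII. Conclusions

In the plane, minimally invasive avoidance and convergence among arbitrary convex obstacles are compatible for exactly one family of linear laws, the one used in [5]. Complex poles require a half-period of look-ahead. For all remaining planar linear laws, no finite look-ahead suffices. This last obstruction disappears in higher dimensions.

For $n\ge3$, we have not determined the exact value of a positive critical horizon. We also have not decided whether it is positive for non-cyclic matrices whose real eigenspaces are all one-dimensional. Sensor-based controllers for $n\geq3$, and a continuous-input version of Algorithm 1, remain to be designed.

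## Appendix

### A. Proof of Theorem 1

Let $\mathcal S=\partial\mathcal E\cap\mathcal H$, and define the compact set

$$
\mathcal G=\{p+\eta N(p):\ p\in\partial\mathcal E,\ |h^\top p|\le2\eta\}.
$$

Let $x\in\partial\Omega$ and $p=\Pi(x,\mathcal C)$. If $|h^\top p|=2\eta$, then $x\in\mathcal O_+\cup\mathcal O_-$. Otherwise $p\in\partial\mathcal E$ and $x=p+\eta N(p)$. Thus $\partial\Omega\cap\mathcal W\subset\mathcal G$. Also, $d(\cdot,\mathcal E)$ equals $\eta$ on $\mathcal G$ and is at most $\eta$ on $\bar\Omega$.

We first choose $\eta$ so that every $x=p+\eta N(p)\in\mathcal G$ satisfies

$$
N(p)^\top f(x)>0,\qquad \varphi_t(x)\notin\bar\Omega\quad(0<t\le T). \tag{2}
$$

As $\eta\to0$, the set $\mathcal G$ shrinks to $\mathcal S$ and $\bar\Omega$ shrinks to $\mathcal E\cap\mathcal H$. By a), there is a neighborhood of $\mathcal S$ in which $d(\cdot,\mathcal E)$ has a positive derivative along $f$ at points outside $\mathcal E$. For some $t_0>0$ and all small $\eta$, trajectories from $\mathcal G$ stay in this neighborhood up to time $t_0$. This gives the first part of (2), and the second part for $t\le t_0$. By b), the compact set $\{\varphi_t(p):p\in\mathcal S,\ t_0\le t\le T\}$ misses $\mathcal E\cap\mathcal H$. Continuity gives the remaining times for small $\eta$.

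Fix such an $\eta$. We claim that $\mathcal G\cap\mathcal A_T=\emptyset$ for all small $\ell$ and all $r_a<\ell$. Otherwise there are $x_k\in\mathcal G$ and $t_k\in[0,T]$ such that $y_k=\varphi_{t_k}(x_k)$ approaches one obstacle, say $\mathcal O_+$, from outside, with

$$
(y_k-\Pi(y_k,\mathcal F_+))^\top f(y_k)\le0.
$$

Here we used that $d(\cdot,\mathcal O_+)$ and $d(\cdot,\mathcal F_+)$ have the same gradient outside $\mathcal O_+$.

Pass to limits $x=p+\eta N(p)$ and $t$. Then $\varphi_t(x)\in\partial\mathcal O_+\subset\bar\Omega$, so $t=0$ by (2). Now $d(x,\mathcal F_+)=\eta=d(x,\mathcal E)$ and $\mathcal F_+\subset\mathcal E$, so $\Pi(x,\mathcal F_+)=p$. Hence $N(p)^\top f(x)\le0$, which contradicts (2).

Finally, suppose an admissible trajectory enters $\Omega$ from outside, and let $t_1$ be the infimum of its times in $\Omega$. Then $x(t_1)\in\mathcal G$. Since $\mathcal A_T$ is closed and misses $\mathcal G$, the motion is nominal near $t_1$. By (2), $d(x(t),\mathcal E)>\eta$ immediately after $t_1$, a contradiction. ∎

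### B. Proof of Proposition 1

Measure $\theta$ from the initial ray. Follow $f$ until the robot is about to enter some $\mathcal K_i^\circ$. Then slide along the side of $\mathcal K_i$ facing away from the origin, increasing $\theta$ if the slide starts with $\theta\le0$ and decreasing it otherwise. At the extreme angle of $\mathcal K_i$, resume $f$. Overrides occur only where $f$ would immediately enter $\mathcal K_i^\circ$, hence in $\mathcal R$. It suffices to show that there are finitely many slides.

Call a slide a *crossing* if it contains a point with $\theta=0$. A crossing ends with $|\theta|\le\alpha$. Any other slide strictly decreases $|\theta|$ and ends at one of finitely many extreme angles. Thus infinitely many slides would require infinitely many crossings.

Let a crossing on $\mathcal K_i$ meet $\theta=0$ at $q$ and end at $e$. If $e=q$, the robot continues down the initial ray. Otherwise, until it next reaches $\theta=0$, it stays in the sector between $q$ and $e$. After leaving $e$, it stays strictly on the origin's side of the chord $[q,e]\subset\mathcal K_i$. Indeed, nominal motion is inward, and slides on other obstacles cannot meet the chord.

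In both cases, the next crossing meets the initial ray strictly nearer to the origin. Each obstacle offers at most one such meeting point, so there are finitely many crossings. ∎

### C. Proof of Theorem 2

The route in step 2 meets each obstacle at most once, has finite length, and leads to the origin. It therefore reaches a non-zero clear point in finite time. Overrides occur only at points that are not clear, and step 3 is safe and lasts for time $T$. With Lemma 1, this proves i). Nominal trajectories starting near the origin consist of clear points, which proves iii).

Let $\theta_k$ be the angle at the start of the $k$th execution of step 2, with $\theta_0$ the initial angle. During that step, $|\theta-\theta_k|\le\alpha$. Step 3 increases $\theta$ by at least $\pi$. Hence $\theta_{k+1}\ge\theta_k+\pi-\alpha$, and $\theta(t)\to\infty$.

We next bound $c$, which can increase only in step 2b). Consider the $j$th such maneuver and suppose $\theta_k>\theta_0+\pi$. We claim that $c\le\bar c+2^{-j}$ throughout it.

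If not, both boundary arcs from $q$ to $q'$ contain points with $c>\bar c$. The endpoints satisfy $c\le\bar c$. Hence there are points $w_\pm\in\mathcal K_i^\circ$ with $c>\bar c$ and angles

$$
\theta_k-\alpha\le\theta_-<\theta_k<\theta_+\le\theta_k+\alpha .
$$

The segment $[w_-,w_+]\subset\mathcal K_i^\circ$ is a polar graph $\|x\|=g(\theta)$ over $[\theta_-,\theta_+]$. Since $q$ is the farthest point of $\mathcal K_i$ on its ray, $\|q\|>g(\theta_k)$.

Trace the past trajectory backwards from the start of the maneuver. It cannot meet the segment, so $\|x\|>g(\theta)$ as long as $\theta$ remains in $[\theta_-,\theta_+]$. Since $\theta_0<\theta_-$, it reaches an endpoint of this interval. There it lies farther out than $w_-$ or $w_+$, so $c>\bar c$. This contradicts the definition of $\bar c$ and proves the claim.

Only finitely many maneuvers have $\theta_k\le\theta_0+\pi$. The others increase $c_{\max}$ by at most $\sum_j2^{-j}\le1$ in total. Thus $\|x\|$ is bounded by the radius of one fixed nominal orbit at angle $\theta$. That radius tends to zero as $\theta\to\infty$, which proves ii). ∎

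### D. Proof of Theorem 3

Let $p_+$ and $p_-$ lie on opposite rays of a line $\mathcal H$ through the origin. Suppose that $f(p_\pm)$ is not parallel to $\mathcal H$, and that $\varphi_t(p_\pm)\notin\mathcal H$ for $0<t\le T$. By linear independence, there are vectors $N_\pm$ with $N_\pm^\top p_\pm>0$ and $N_\pm^\top f(p_\pm)>0$. For large $b$, the set

$$
\mathcal E=\big\{x:\ [N_+^\top(p_+-x)]\,[N_-^\top(p_--x)]\ge b\,(h^\top x)^2\big\}
$$

is an ellipse. It meets $\mathcal H$ in $[p_-,p_+]$ and has outward normals along $N_\pm$ at $p_\pm$. Theorem 1 therefore gives a trap for horizon $T$.

*Part i).* If $A$ is not scalar, choose $p\ne0$ that is not an eigenvector, and set $p_\pm=\pm p$. The function $h^\top e^{At}p$ is a non-zero solution of the characteristic differential equation of $A$, and it vanishes at $t=0$. For real eigenvalues it has no other zero, so every finite $T$ fails. For complex eigenvalues it is a multiple of $e^{-\sigma t}\sin\omega t$, so every $T<\pi/\omega$ fails. In that case $f$ is spiral with $T_\pi=\pi/\omega$, and Theorem 2 gives the upper bound. Proposition 1 covers scalar $A$.

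*Part ii).* For $T<T_\pi$, choose $p$ whose half-turn takes longer than $T$. Since $f$ is odd, $p_\pm=\pm p$ satisfy the conditions above. Theorem 2 gives the reverse inequality when $T_\pi$ is finite.

*Part iii).* If $\Delta(x)=\det[x\ \ f(x)]$ vanishes identically, Assumption 2 makes $f$ radial, and Proposition 1 applies. Otherwise, analyticity gives $p$ with $\Delta(p)\Delta(-p)\ne0$. The conditions above then hold for $p_\pm=\pm p$ and some $T>0$. ∎

### E. Proof of Lemma 2

The nominal trajectory from a trapped point must leave $\mathcal W$. Following it, we reach a trapped point that is not clear. Points that are not clear form a relatively open subset of $\mathcal W$. A short outward step therefore gives a trapped point $x_0\in\mathcal W^\circ$.

Choose $\rho\in(r_a,\ell)$ so that the bodies $\mathcal D_\rho(\mathcal O_i)$ are disjoint and contain neither $0$ nor $x_0$. Let $\mathcal W_\rho$ be the complement of their interiors. Since $\rho<\ell$, the proof of Lemma 1 also applies to paths in $\mathcal W_\rho$, with clear points defined relative to $\mathcal W_\rho$.

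In the affine plane $x_0+\mathcal P$, follow a ray from $x_0$ and detour around each convex section that it meets. All sufficiently distant points are clear. We thus obtain a trapped point $x_1\in\mathcal W_\rho\cap(e^{AT}x_0+\mathcal P)$. Iterating gives trapped points $x_k\in\mathcal W_\rho\cap(e^{AkT}x_0+\mathcal P)$, and

$$
\sup_{t\ge0}d(e^{At}x_k,\mathcal P)\to0. \tag{3}
$$

Before the nominal trajectory from $x_k$ first leaves $\mathcal W$, it crosses a shell $\rho'\le d(\cdot,\mathcal O_i)\le\rho$ inwards, where $\rho'=(r_a+\rho)/2$. The crossing time is bounded uniformly in $k$, since the shells are compact and miss the origin. By the mean value theorem, the crossing contains a trapped point $z_k$ at which $d(\cdot,\mathcal O_i)$ decreases at a rate of at least some fixed $\varepsilon>0$.

The shell points with this property form a compact subset of $(\mathcal R\cap\mathcal W)^\circ$. By (3), for large $k$ the segment from $z_k$ to its nearest point in $\mathcal P$ lies in $\mathcal R\cap\mathcal W$. That nearest point is trapped. ∎

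### F. Proof of Lemma 3

Let $\chi$ be the characteristic polynomial of $A$. All constants, including those in $O(\cdot)$, depend only on $\chi$. Fix $\sigma>0$ smaller than the modulus of every eigenvalue. On the $n$-dimensional space $\mathcal Y$ of solutions of $\chi(d/dt)y=0$, define

$$
\|y\|_{\mathcal Y}^2=\kappa\int_0^\infty e^{2\sigma t}y(t)^2\,dt,
$$

where $\kappa$ is chosen so that $|y(0)|\le\|y\|_{\mathcal Y}$. Choose $M$ with $\|\dot y\|_{\mathcal Y}\le M\|y\|_{\mathcal Y}$.

Call a positive semidefinite quadratic form $Q$ on $\mathbb R^n$ *adapted* if

$$
Q(e^{At}v)\le e^{-2\sigma t}Q(v)\quad(t\ge0),\qquad Q(Av)\le M^2Q(v).
$$

Positive combinations of adapted forms are adapted. For a linear functional $h$, the form $G_h(v)=\|t\mapsto h(e^{At}v)\|_{\mathcal Y}^2$ is adapted and satisfies $G_h\ge h^2$. Summing over the coordinate functionals gives a positive definite adapted form.

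Put $\Lambda=e^{\sigma T}$, and suppose some environment has a non-empty set $\mathcal Z$ of $T$-trapped points. We derive a contradiction when $\Lambda\ge2$ exceeds a constant.

*Step 1: A nearest trapped point lies on a large flat obstacle.*

Let $Q$ be any positive definite adapted form, with norm $|\cdot|$ and inner product $\langle\cdot,\cdot\rangle$. Since $\mathcal Z$ misses a neighborhood of the origin, we can *normalize* $Q$ so that $\inf_{\mathcal Z}|v|=1$. By Lemma 1, every clear trapped point has norm at least $\Lambda$. Consequently:

$(\ast)$ A path in $\mathcal W\cap\{|v|<\Lambda\}$ that meets $\mathcal Z$ lies in $\mathcal Z$.

Nearby points of $\mathcal W$ are joined by short paths in $\mathcal W$. By $(\ast)$, the infimum is attained at some $x\in\mathcal Z$, and $x$ is a local minimizer of $|\cdot|$ on $\mathcal W$. Hence $x$ lies on the boundary of some $\mathcal K=\mathcal K_i$, and $(1-\varepsilon)x\in\mathcal K^\circ$ for small $\varepsilon>0$. A supporting hyperplane of $\mathcal K$ at $x$ lies locally in $\mathcal W$, so it is orthogonal to $x$.

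Let $\mathcal H=x^\perp$, and write points as $p+sx$ with $p\in\mathcal H$. We call $s$ the *height*. We have shown that $s\le1$ on $\mathcal K$.

The segment $[0,x]$ meets $\partial\mathcal K$ at a second point $x'$, which is not trapped because $|x'|<1$. For non-zero $a\in\mathcal H$, let $\Gamma_a$ be the arc of $\partial\mathcal K$ from $x$ to $x'$ in the half-plane $\{\mu a+sx:\mu\ge0\}$. By $(\ast)$, each $\Gamma_a$ contains a point of norm at least $\Lambda$.

Strictly separating $\mathcal K$ from the origin gives $w\in\mathcal H$ with $s\ge\langle w,p\rangle$ on $\mathcal K$. If $w\ne0$, the distant point of $\Gamma_w$ satisfies $|w||p|\le s\le1$ and $|p|^2\ge\Lambda^2-1$. Thus $|w|\le2/\Lambda$, and

$$
-2|p|/\Lambda\le s\le1\quad\text{on }\mathcal K. \tag{4}
$$

By (4), points of $\mathcal K$ with $|p|\le\Lambda/2$ have $|s|\le1$ and norm less than $\Lambda$. The distant points of the arcs therefore have $|p|>\Lambda/2$. So the projection $\mathcal U$ of $\mathcal K$ on $\mathcal H$ contains the ball $|p|\le\Lambda/2$ in its relative interior.

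Over this ball, the largest height in $\mathcal K$ is a concave function of $p$. It takes values in $[-1,1]$ and equals $1$ at $p=0$, so it is at least $1-4|p|/\Lambda$. Its graph is trapped by $(\ast)$. Hence

$$
\text{for }|p|\le\Lambda/2,\text{ some point of }\mathcal K\cap\mathcal Z\text{ is within }4|p|/\Lambda\text{ of }x+p. \tag{5}
$$

*Step 2: The height can be made uniformly observable.*

By Step 1, each point of the unit ball of $Q$ is a point of $\mathcal K$ plus $sx$ with $|s|\le2$. In the given environment, the volumes of all normalized adapted unit balls are therefore bounded. In the spirit of John's ellipsoid [18], choose a normalized $Q$ whose ball has at least half the supremal volume.

Let $h=\langle x,\cdot\rangle$ and $G=G_h$. The $k$th derivative of $h(e^{At}v)$ at zero is at most $M^k|v|$ in modulus. Thus $G\le C_0Q$ for a constant $C_0$. Set

$$
c_0=4^{-n-1}(1+C_0)^{1-n},\qquad Q'=\tfrac{c_0}{2}Q+G.
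$$

We claim that $Q'>1/4$ on $\mathcal Z$. Let $z$ minimize $Q'$ on $\mathcal Z$, and suppose $Q'(z)\le1/4$. Then $|h(z)|\le1/2$ and $|z|=O(1)$. Since $Q'(z)\ge c_0/2$, the normalized form $Q'/Q'(z)$ is within constant factors of $Q$. Step 1 for this form gives a body $\mathcal K'\ni z$ and a hyperplane $\mathcal H'$.

There is a functional $\nu$ of norm one such that $\nu\le O(1)$ on $\mathcal K$, and one of $\pm\nu$ is at most $O(1)$ on $\mathcal K'$. If $\mathcal K'=\mathcal K$, take $\nu=h$. Otherwise take a separating functional, for which $\nu\le\nu(z)$ on $\mathcal K$ and $\nu\ge\nu(x)$ on $\mathcal K'$.

Apply (5) to both bodies with $|p|$ of order $\Lambda$. It shows that the restrictions of $\nu$ to $\mathcal H$ and $\mathcal H'$ have norm $O(1/\Lambda)$. Both hyperplanes thus make an angle $O(1/\Lambda)$ with $\ker\nu$, and hence with each other.

Choose $p\in\mathcal H'$ within $O(1/\Lambda)$ of $h(z)x-z\in\mathcal H$. By (5) for $\mathcal K'$, a trapped point lies within $O(1/\Lambda)$ of $z+p$, and hence of $h(z)x$. Its norm is at most $1/2+O(1/\Lambda)<1$. This contradiction proves the claim.

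The normalized ball of $Q'$ thus contains $\{Q'\le1/4\}$. By the choice of $Q$, we have $\det(4Q')\ge1/4$ in a $Q$-orthonormal basis. All eigenvalues of $Q'$ are at most $1+C_0$, so the smallest is at least $c_0$. Therefore $G\ge(c_0/2)Q$.

The map sending $v$ to $t\mapsto h(e^{At}v)$ is consequently an isomorphism onto $\mathcal Y$, with norm and inverse norm $O(1)$. We identify the two spaces. The flow becomes the time shift, the height of $y$ is $y(0)$, and $\mathcal H=\{y:y(0)=0\}$.

*Step 3: One route around the obstacle is admissible.*

For $\tau>0$, the samples $y_k=y(k\tau)$, $0\le k<n$, are coordinates on $\mathcal Y$ by Section II-C. The next sample satisfies $y_n=\sum_{k<n}\beta_ky_k$. This recurrence has characteristic polynomial $\prod_i(\zeta-e^{\lambda_i\tau})$, where the $\lambda_i$ are the eigenvalues of $A$. Hence $\beta_k\to0$ as $\tau\to\infty$.

Fix $\tau$ with $2^{n-1}\max_k|\beta_k|\le1/4$, and define $\|y\|_*=\sum_{k<n}2^k|y_k|$. Then

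$$
\|e^{A\tau}y\|_*\le\tfrac12\|y\|_*+2^{n-1}|y_n|\le\tfrac34\|y\|_*. \tag{6}
$$

Let $\mathcal V=\{y\in\mathcal H:\|y\|_*\le1\}$. Each vertex $a$ of this polytope has exactly one non-zero sample. It thus has $n-1$ distinct zeros, all of which must be simple. Since $n\ge3$, one of them is at a time $t_a\in\{\tau,2\tau\}$. By (6), $e^{At_a}a\in\frac34\mathcal V$.

Fix a constant $\varepsilon\in(0,\tau)$ such that, for every vertex $a$ and $|t-t_a|\le\varepsilon$, the projection of $e^{At}a$ on $\mathcal H$ lies in $\frac78\mathcal V$. The heights $a(t_a\pm\varepsilon)$ are non-zero constants of opposite signs.

Let $\mu^*$ be the largest number with $\mu^*\mathcal V\subset\mathcal U$. For some vertex $a$, the point $\mu^*a$ lies on the relative boundary of $\mathcal U$. Since $x$ is trapped and $x'$ is not, Lemma 1 gives a clear trapped point $y=\mu a+sx$ on $\Gamma_a$, with $\mu\le\mu^*$. As $|y|\ge\Lambda$, (4) gives $\mu|a|>\Lambda/2$ and

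$$
y/\mu=a+O(1/\Lambda).
$$

For large $\Lambda$, the arc $\{e^{At}y:|t-t_a|\le\varepsilon\}$ projects into the relative interior of $\mu\mathcal V\subset\mathcal U$. Its end heights have opposite signs and moduli at least a constant times $\mu$. By (4), the heights in $\mathcal K$ over $\mu\mathcal V$ are $O(\mu/\Lambda)$. One end of the arc is therefore above $\mathcal K$, and the other is below it.

Over the relative interior of $\mathcal U$, the mean of the largest and smallest heights in $\mathcal K$ is continuous, and its graph lies in $\mathcal K^\circ$. The arc crosses this graph before time $3\tau$. Since $T\ge3\tau$ for large $\Lambda$, the point $y$ is not clear, a contradiction. ∎

### G. Proof of Theorem 4

Let $\mathcal P$ be an invariant plane. The sections $\mathcal K_i\cap\mathcal P$ with $\mathcal K_i^\circ\cap\mathcal P\ne\emptyset$ are disjoint planar convex bodies with relative interiors $\mathcal K_i^\circ\cap\mathcal P$. For $T>0$, the strategies of Section V applied to these sections override $f$ only at points that are not clear. They are therefore $T$-admissible in $\mathbb R^n$.

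If $A$ has eigenvalues $-\sigma\pm i\omega$, take an associated invariant plane. By Theorem 2 it contains no trapped point for $T=\pi/\omega$, and Lemma 2 gives $T^*(A)\le\pi/\omega$. Together with Lemma 3, this proves i). For iii), take a plane of eigenvectors and use Proposition 1 and Lemma 2.

For ii), choose a unit vector $h$ with $(h^\top,A)$ observable. By pole placement, there is a vector $L$ such that all eigenvalues of $B=A+Lh^\top$ have positive real parts. The Lyapunov equation gives $P\succ0$ with $B^\top P+PB\succ0$. Thus $p^\top PAp>0$ whenever $p\ne0$ and $h^\top p=0$.

The ellipsoid $\mathcal E=\{x:x^\top Px\le1\}$ therefore satisfies condition a) of Theorem 1. By compactness, all trajectories from $\partial\mathcal E\cap\mathcal H$ remain outside $\mathcal E$ on some common interval $(0,T]$ with $T>0$. This gives condition b), so $T^*(A)>0$. ∎
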